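\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\PW{\mathsf{PW}}
\def\G{\mathcal G}
\def\T{\mathrm T}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Curvature Thresholds for Modulo Hysteresis Encoders with Freely Timed Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo hysteresis encoder keeps a signal $g$ in $[-\lambda,\lambda]$ by subtracting linear ramps of height $2\lambda-h$ and duration $\alpha$.
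The known guarantees that opposite folds do not overlap, and that folding stops soon after an overload, require $\|g''\|_\infty\le 2h/\alpha^2$.
We determine how far this bound can be raised if the folding times may be chosen freely.
Without a band limitation, no causal encoder improves it for the first property.
For the second, with a delay independent of the duration of the overload, the sharp threshold is $32\lambda/\alpha^2$.
For bandwidth $\Omega$ with $\alpha\Omega\notin2\pi\N$, this threshold is given by a trigonometric extremal problem and is infinite if $\alpha\Omega<2\pi$.
Above it, some inputs force quadratically many folds, and we find the optimal growth rate of the worst-case settling time.
Below it, if the sampling period is an irrational multiple of $\alpha$, a causal encoder also allows for stable recovery at a sampling rate that does not involve $\alpha$.
\end{abstract}

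\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, folding transients, lower bounds, Favard constant.
\end{IEEEkeywords}

\section{Introduction}

Shannon's sampling theorem~\cite{Shannon} recovers a bandlimited function from equispaced values, provided that these values can be recorded.
An analog-to-digital converter, however, only records values in a fixed range $[-\lambda,\lambda]$.
The Unlimited Sampling Framework~\cite{BKR17,BKR21} therefore reduces the input modulo $2\lambda$ before sampling.
Recovery is then possible at every rate above the Nyquist rate~\cite{RO19}, and its stability is studied in~\cite{RS26}.

A physical fold takes time.
Florescu, Krahmer and Bhandari~\cite{FKB22} model it as a linear ramp of height $2\lambda-h$ and duration $\alpha$.
Since their encoder can leave the range, Beckmann and Jeschke~\cite{BJ25} introduced an operator $\Mod_\lambda^{h,\alpha}$ that folds whenever the actual output reaches $\pm\lambda$.
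Under the curvature condition
\begin{equation}\label{eq:BJ}
\|g''\|_\infty\le 2h/\alpha^2
\end{equation}
they prove two properties.
The first is \emph{separation}: folds of opposite sign are at least $\alpha$ apart.
The second is \emph{return}: if $h<\lambda$ and $|g(t)|<\lambda-h$ for $|t|\ge\tau$, then folding stops and the output equals $g$ from time $\tau+2\alpha$ on, however large $\tau$ is.
Their sequel~\cite[Thm.~3, Prop.~3]{BJ26} extends both properties to concave folding functions, still under~\eqref{eq:BJ}, and shows that without this condition the operator can fold forever.

We ask whether~\eqref{eq:BJ} is imposed by the transients or only by the rule that triggers them.
To this end, we keep the shape of the folds and allow any timing.
In Section~\ref{sec:lower}, we show that without a band limitation no causal encoder guarantees separation beyond~\eqref{eq:BJ}, and we prove a lower bound for return that holds even if the input is known in advance.
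In Section~\ref{sec:upper}, we match the latter bound with a causal encoder.
The threshold for return turns out to be $32\lambda/\alpha^2$, independently of $h$.
For bandwidths $\Omega$ with $\alpha\Omega\notin2\pi\N$ we determine it as well, and for $\alpha\Omega<2\pi$ it is infinite.
In Section~\ref{sec:recovery}, we show that below the threshold the encoder can be adapted to stable recovery if the sampling period is an irrational multiple of $\alpha$.
Section~\ref{sec:examples} gives examples and lists what remains open.
The positive results concern a new encoder, not $\Mod_\lambda^{h,\alpha}$ itself.

Several of our tools are classical.
That zeros of an actuator limit disturbance rejection is a basic principle of $\ell^1$-optimal control~\cite{DP87}.
The number $1/32$ is a Favard constant~\cite{Favard}.
The construction uses B-spline windows~\cite{Schoenberg}, a recursion of the type known from queueing theory~\cite{Lindley} and the error feedback of $\Sigma\Delta$ quantization~\cite{DD03}.

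\section{Modulo Hysteresis Schedules}\label{sec:lower}

Let $\lambda>0$, $0\le h<2\lambda$ and $\alpha>0$.
We set $\delta=2\lambda-h$ and $\varepsilon_\alpha(t)=\min\{\max\{t/\alpha,0\},1\}$, and fix a curvature bound $a>0$ and a tail level $0<\rho<\lambda$.
For $\tau>0$, let $\G_\tau^\infty$ be the set of all $g:\R\to\R$ with Lipschitz derivative such that
\begin{equation*}
\|g''\|_\infty\le a
\quad\text{and}\quad
|g(t)|<\rho\ \text{ for }|t|\ge\tau .
\end{equation*}
For $0<\Omega<\infty$, let $\G_\tau^\Omega=\G_\tau^\infty\cap\PW_\Omega$, where $\PW_\Omega$ consists of the square-integrable functions with spectrum in $[-\Omega,\Omega]$.
We write $\G^\Omega=\bigcup_{\tau>0}\G_\tau^\Omega$.
Thus, the overload lasts at most $2\tau$, and no separate amplitude bound is imposed.
The setting of~\cite{BJ25} corresponds to $\rho=\lambda-h$.

\begin{definition}[Schedules and Encoders]
A \emph{schedule} is a finite or infinite sequence of folding times $\kappa_1\le\kappa_2\le\ldots$ without finite accumulation point, together with signs $\sigma_n\in\{\pm1\}$.
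Its \emph{counter} is $q(t)=\sum_{\kappa_n\le t}\sigma_n$, and its \emph{output} for the input $g$ is
\begin{align}
y(t)&=g(t)-\delta\sum\nolimits_n\sigma_n\,\varepsilon_\alpha(t-\kappa_n)\notag\\
&=g(t)-\frac{\delta}{\alpha}\int_{t-\alpha}^t q(s)\,ds.\label{eq:output}
\end{align}
The schedule is \emph{admissible} for $(g,\tau)$ if $\|y\|_\infty\le\lambda$ and no fold occurs before $-\tau$.
Its \emph{settling time} is the least $S\in[0,\infty]$ such that on $(\tau+S,\infty)$ there is no fold and $q=0$.

An \emph{encoder} assigns to each $g\in\G^\infty$ a schedule that is admissible for $(g,\tau)$ whenever $g\in\G_\tau^\infty$.
It is \emph{causal} if inputs that agree on $(-\infty,t]$ receive the same folds in $(-\infty,t)$.
\end{definition}

The operator $\Mod_\lambda^{h,\alpha}$ is a causal encoder by~\cite[Prop.~2, Thm.~3]{BJ26}.
An encoder has to be defined on all of $\G^\infty$, so it cannot become causal merely by analytic continuation of a bandlimited input.
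Settling means that folding stops, which is what the proofs of the return property in~\cite{BJ25,BJ26} give.
The identity $y=g$ alone is weaker, since it can be maintained by endless folds that cancel each other.

Replacing $g$ by $g(\alpha\,\cdot)$ turns $(a,\Omega,\alpha)$ into $(\alpha^2a,\alpha\Omega,1)$.
Hence, all proofs and constructions take $\alpha=1$.
Constants $c,C>0$ may depend on the fixed parameters, but not on $\tau$ or $g$.

We first show that $\Mod_\lambda^{h,\alpha}$ is optimal for separation.

\begin{theorem}\label{thm:sep}
Let $a>2h/\alpha^2$.
For every causal encoder there is a compactly supported $g\in\G^\infty$ that receives two folds of opposite sign less than $\alpha$ apart.
This remains true if $\varepsilon_\alpha$ is replaced by any continuous nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[\alpha,\infty)$.
\end{theorem}

\begin{proof}
For each such folding function, $g(t)-y(t)$ is an average of $\delta q$ over $(t-1,t)$.
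Choose $\epsilon\in(0,1)$ with $\frac a2(1-\epsilon)^2>h+\epsilon$ and a compactly supported $g_0\in\G^\infty$ with $\|g_0'\|_\infty\le\epsilon$ and $\max g_0>\lambda$.
As long as $q\le0$, the output is at least $g_0$.
Hence, there is a first time $\kappa$ with $q(\kappa)\ge1$.
A positive fold occurs at $\kappa$, and $g_0(\kappa)\le\lambda$.

Let $g=g_0$ on $(-\infty,\kappa+\epsilon]$ and $g''=-a$ on $(\kappa+\epsilon,\kappa+1)$.
Continue $g$ to a compactly supported element of $\G^\infty$ by first braking to slope zero and then returning slowly to zero.
By causality, $g$ receives the same folds as $g_0$ up to and including time $\kappa$.
If it received no negative fold in $(\kappa,\kappa+1)$, we would have $q\ge1$ on this interval and
\begin{equation*}
y(\kappa+1)\le\lambda+\epsilon-\tfrac a2(1-\epsilon)^2-(2\lambda-h)<-\lambda,
\end{equation*}
which is impossible.
\end{proof}

For return, the obstruction is that the average in~\eqref{eq:output} annihilates oscillations of period $\alpha$.
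To measure how large these can be, let
\begin{equation*}
\beta_\nu=\max\bigl\{\|p\|_\infty \bigm| p\text{ odd, $1$-periodic},\ \|p''\|_\infty\le1\bigr\},
\end{equation*}
where $p$ is a trigonometric polynomial of degree at most $\nu$ if $\nu\in\N_0$, and any function with Lipschitz derivative if $\nu=\infty$.

\begin{lemma}\label{lem:beta}
We have $\beta_0=0$ and $\beta_1=\beta_2=\frac1{4\pi^2}$, and the nondecreasing sequence $(\beta_\nu)$ converges to $\beta_\infty=\frac1{32}$.
\end{lemma}

\begin{proof}
An odd $1$-periodic $p$ vanishes at $0$ and $\frac12$.
Thus, $\|p''\|_\infty\le1$ gives $|p(t)|\le\frac t2(\frac12-t)\le\frac1{32}$ on $[0,\frac12]$.
The odd periodic extension of this parabola attains the bound, and its Fej\'er means show that $\beta_\nu\to\frac1{32}$.
Every linear combination $p$ of $\sin2\pi t$ and $\sin4\pi t$ satisfies
\begin{equation*}
4\pi^2p(t)=-\tfrac58\,p''(t)+\tfrac38\,p''(t+\tfrac12).
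\end{equation*}
Hence, $\beta_2\le\frac1{4\pi^2}$, and $\sin2\pi t$ shows that $\beta_1\ge\frac1{4\pi^2}$.
\end{proof}

For $\Omega\in(0,\infty]$ we now set
\begin{equation}\label{eq:R}
\nu=\Bigl\lfloor\frac{\alpha\Omega}{2\pi}\Bigr\rfloor,\qquad
R=\beta_\nu\,\alpha^2a,\qquad
\theta=\frac{(R-\lambda)_+}{\lambda-\rho},
\end{equation}
where $x_+=\max\{x,0\}$ and $\nu=\infty$ for $\Omega=\infty$.
The condition $\alpha\Omega\notin2\pi\N$ is understood to include $\Omega=\infty$.

\begin{theorem}\label{thm:lower}
Let $\alpha\Omega\notin2\pi\N$, $R>\lambda$ and $0<\epsilon<\theta$.
For all sufficiently large $\tau$ there is $g\in\G_\tau^\Omega$ with $\|g\|_\infty\le R$ such that every admissible schedule for $(g,\tau)$ has settling time at least $2\tau(\theta-\epsilon)$ and at least $c\tau^2$ folds in $[-\tau,\tau]$.
\end{theorem}

\begin{proof}
Let $p$ be extremal for $\beta_\nu$.
After a change of sign, we have $p(\phi)=-p(-\phi)=\beta_\nu$ for some $\phi\in(0,\frac12)$.
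Set $K=1+2\theta-\epsilon$, and let $E_0=R$ on $(-1,1)$ and $E_0=\rho$ on $[1,K]$.
The function $u\mapsto\int_{-1}^u(E_0-\lambda)$ is concave on $[0,K]$ with end values $R-\lambda$ and $\epsilon(\lambda-\rho)$, so it is positive there.

Real Schwartz functions with compact spectrum approximate every continuous compactly supported function uniformly.
Approximating $E_0$ in $\mathrm L^1(-1,K)$ from below, we therefore find such a Schwartz function $E$ and $c_0>0$ with $\|E\|_\infty<R$, $|E(u)|<\rho$ for $|u|\ge1$, and
\begin{equation*}
\int_{-1}^u(E-\lambda)\ge c_0\quad\text{for }u\in[0,K].
\end{equation*}
Define $g(t)=E(t/\tau)\,p(t)/\beta_\nu$.
Then, $|g(t)|\le|E(t/\tau)|$ and $\|g''\|_\infty\le\|E\|_\infty/\beta_\nu+O(1/\tau)$, where $\|E\|_\infty/\beta_\nu<a$.
If $\Omega<\infty$, the bandwidth of $g$ is at most $2\pi\nu+O(1/\tau)$, where $2\pi\nu<\Omega$.
Hence, $g\in\G_\tau^\Omega$ for large $\tau$.

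For an admissible schedule and $k\in\Z$, let $D_k=\delta\int_{k-\phi}^{k+\phi}q$.
By~\eqref{eq:output},
\begin{align*}
D_k-D_{k-1}&=(g-y)(k+\phi)-(g-y)(k-\phi)\\
&\ge E\bigl(\tfrac{k+\phi}{\tau}\bigr)+E\bigl(\tfrac{k-\phi}{\tau}\bigr)-2\lambda .
\end{align*}
Since $D_k=0$ for $k\le-\tau-1$, summation gives
\begin{equation*}
D_k\ge2\tau\int_{-1}^{k/\tau}(E-\lambda)-O(1)\ge c_0\tau
\end{equation*}
for $0\le k\le K\tau$ and large $\tau$.
As $2\phi<1$, it follows that $\delta q\ge c_0\tau$ somewhere in $I_k=(k+\phi-1,k+\phi)$.
On the other hand, the mean of $\delta q$ over $I_k$ equals $(g-y)(k+\phi)\le R+\lambda$.
Therefore, $I_k$ contains at least $(c_0\tau-R-\lambda)/\delta$ folds.
Taking $k=\lfloor K\tau\rfloor$ yields a fold after $K\tau-2\ge\tau+2\tau(\theta-\epsilon)$, and summing over $1\le k\le\tau-1$ yields $c\tau^2$ folds.
\end{proof}

\section{Encoding via Backlog Control}\label{sec:upper}

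We now show that this resonance is the only obstruction.
Recall that $\alpha=1$.
The construction has two parts.
We choose a target output $w$, and then approximate it by a schedule.
With $w$ we associate
\begin{equation}\label{eq:U}
U(t)=\sum\nolimits_{j\ge0}(g-w)(t-j).
\end{equation}
The next lemma shows that folding can stop once $U$ is constant.

\begin{lemma}\label{lem:track}
Let $\eta>0$ and $g\in\G_\tau^\infty$, and let $w$ be locally Lipschitz with $w=g$ on $(-\infty,-\tau]$.
There is a schedule, depending causally on $U$, with no fold before $-\tau$ and $\|y-w\|_\infty\le2\eta$.
If $U$ is constant on $[t_1,\infty)$, then after $t_1+\eta/\delta$ there is no fold and $q=0$.
If $U$ is $\Lambda$-Lipschitz, the distance between folds has a positive lower bound depending only on $\Lambda$, $\eta$ and $\delta$.
\end{lemma}

\begin{proof}
Define the error $e(t)=U(t)-\delta\int_{-\infty}^tq$ and the increasing levels $\ell_k=\eta k/(|k|+1)$ for $k\in\Z$.
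Start with $q=0$.
While $q=k$, place a positive fold as soon as $e=\ell_{k+1}$ and a negative fold as soon as $e=\ell_{k-1}$.
Then, the state $k$ is always entered with $e=\ell_k$, and $|e|<\eta$ throughout.

Suppose that $U$ is $\Lambda$-Lipschitz up to some time.
In a state $k\ge\Lambda/\delta$ the error cannot increase, and in a state $k\le-\Lambda/\delta$ it cannot decrease.
Hence, $|q|\le\Lambda/\delta+1$ and $|e'|\le2\Lambda+\delta$ up to that time.
Only finitely many levels are used, and $e$ must pass from one to another between two folds.
This gives the lower bound on their distance and, as $U$ is locally Lipschitz, excludes accumulation.

From $U(t)-U(t-1)=g(t)-w(t)$ and~\eqref{eq:output} we get
\begin{equation*}
y(t)=w(t)+e(t)-e(t-1).
\end{equation*}
Finally, let $U$ be constant on $[t_1,\infty)$.
While $q>0$, the error decreases at rate at least $\delta$, and $q$ becomes $0$ when $e$ reaches $\ell_0=0$.
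This takes at most $\eta/\delta$.
The case $q<0$ is symmetric.
Once $q=0$, the error is constant and no further fold occurs.
\end{proof}

It remains to choose $w$ such that the periodization of $g-w$ becomes constant soon after the overload.
We do this block by block.
Let $N$ be the threefold convolution of the indicator function of $[0,1]$, so that $\sum_{j\in\Z}N(\cdot-j)=1$.
For an integer $M\ge2$ and $b\in\Z$, set
\begin{equation*}
\chi_b=\sum_{j=0}^{M-1}N(\cdot-bM-j),\qquad
\Pi_bf=\frac1M\sum_{j\in\Z}(\chi_bf)(\cdot+j).
\end{equation*}
The $\chi_b$ form a nonnegative partition of unity, and $\chi_b$ is supported in $[bM,(b+1)M+2]$.
The function $\Pi_bf$ is $1$-periodic, and each of its values is an average of values of $f$ on this support.
If $f$ is $1$-periodic, then $\Pi_bf=f$.
For continuous periodic $f$ we write
\begin{align*}
\rad f&=\tfrac12(\max f-\min f),\\
f^\circ&=f-\tfrac12(\max f+\min f).
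\end{align*}
Note that $\rad$ is a seminorm with $\rad f=\|f^\circ\|_\infty\le\|f\|_\infty$.

\begin{lemma}\label{lem:res}
The numbers $\omega_M=\sup\{\rad\Pi_bg\mid g\in\G^\Omega,\ b\in\Z\}$ are finite and satisfy $\limsup_{M\to\infty}\omega_M\le R$.
\end{lemma}

\begin{proof}
Since $\G^\Omega$ is translation invariant, we may take $b=0$.
Then, $\Pi_0g=\mathcal PH$, where
\begin{equation*}
H=\frac1M\sum_{j=0}^{M-1}g(\cdot+j),\qquad
\mathcal PH=\sum_{i\in\Z}(NH)(\cdot+i).
\end{equation*}
The Fourier transform of $N$ has triple zeros on $2\pi\Z\setminus\{0\}$.
Hence, $\mathcal P$ maps polynomials of degree at most two to constants, and we may subtract from $H$ its tangent at $0$ without changing $\rad\mathcal PH$.
After this normalization,
\begin{equation*}
\|H''\|_\infty\le a,\qquad
\|H''(\cdot+1)-H''\|_\infty\le2a/M,
\end{equation*}
and $|H(t)|\le at^2/2$.
In particular, $\omega_M\le9a/2$.

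Choose $M_n\to\infty$ and corresponding functions $H_n$ with $\rad\mathcal PH_n\to\limsup_M\omega_M$.
Along a subsequence, $H_n\to H_\ast$ locally uniformly and $H_n''\to H_\ast''$ weak-$\ast$ in $\mathrm L^\infty$.
The limit $H_\ast''$ is $1$-periodic, is bounded by $a$ and, if $\Omega<\infty$, has spectrum in $[-\Omega,\Omega]$.
Thus, $H_\ast$ is the sum of a polynomial of degree at most two and a $1$-periodic function $p$ without harmonics above $\nu$.
As $\mathcal Pp=p$, we obtain $\limsup_M\omega_M=\rad p$.

Translate $p$ and $H_\ast$ so that $p$ has a maximum at $\phi$ and a minimum at $-\phi$, and let $p_{\mathrm o}$ be the odd part of $p$.
Since $p''-H_\ast''$ is constant, $p_{\mathrm o}''$ is the odd part of $H_\ast''$ and is therefore bounded by $a$.
Consequently, $\rad p=p_{\mathrm o}(\phi)\le a\beta_\nu=R$.
\end{proof}

\begin{algorithm}[t]
\caption{(Backlog Encoder, $\alpha=1$)}
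\label{alg:backlog}
\begin{algorithmic}[1]
\Require Signal $g$, block length $M\ge2$, tolerance $\eta>0$ with $\mu=\lambda-3\eta>\rho$
\medskip
\State Start at rest: $s_b=z_b=0$, $r_b=\mu$ and $w_b=\clip_\mu g$ for all sufficiently negative $b$
\For{each later $b$, at time $bM$,}
\State $f_{b-2}=\Pi_{b-2}(g-\clip_{r_{b-2}}g)$
\State $s_b=s_{b-1}-z_{b-1}+f_{b-2}$, \ $x_b=\rad s_b$
\State $z_b=\min\{1,\mu/x_b\}\,s_b^\circ$, with $z_b=0$ if $x_b=0$
\State $r_b=(\mu-x_b)_+$
\State $w_b=z_b+\clip_{r_b}g$
\EndFor
\medskip
\Ensure The schedule of Lemma~\ref{lem:track} for $w=\sum_b\chi_bw_b$
\end{algorithmic}
\end{algorithm}

Our encoder is given in Algorithm~\ref{alg:backlog}, where $\clip_rg=\min\{\max\{g,-r\},r\}$.
The periodic function $s_b$ is the \emph{backlog}, that is, the resonant part of the input that has not yet been passed to the output.
In block $b$, the encoder outputs as much of it as the range permits, namely $z_b$, and uses the remaining range $r_b$ for the input itself.

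\begin{lemma}\label{lem:backlog}
Algorithm~\ref{alg:backlog} defines a causal encoder with $\|w\|_\infty\le\mu$.
For $g\in\G_\tau^\Omega$ there is $t_1$ with
\begin{equation*}
\tau+2\le t_1\le\tau+2\tau\,\frac{(\omega_M-\mu)_+}{\mu-\rho}+C
\end{equation*}
such that, on $[t_1,\infty)$, we have $w=g$ and $U$ is constant.
If $\omega_M\le\mu$, then $U$ has a Lipschitz constant that depends on $g$ and $\tau$ only through $\|g\|_\infty$.
\end{lemma}

\begin{proof}
\underline{Step 1: Causality and range.}
Let $g\in\G_\tau^\infty$ and $b_0=\lfloor-\tau/M\rfloor$.
As $M\ge2$, the support of $\chi_{b-2}$ lies in $(-\infty,bM]$.
Hence, $s_b$ depends only on the input up to time $bM$, and $w$ depends causally on $g$.
Since $\rho<\mu$, induction gives $f_{b-2}=0$, $s_b=0$ and $r_b=\mu$ for all $b\le b_0$.
Thus, the result does not depend on where the recursion is started, no knowledge of $\tau$ is needed, and $w=g$ on $(-\infty,-\tau]$.
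The function $w$ is locally Lipschitz, and $|w_b|\le\min\{x_b,\mu\}+r_b=\mu$.
Therefore, $|w|\le\mu$, and Lemma~\ref{lem:track} gives $|y|\le\lambda$.

\underline{Step 2: Growth of the backlog.}
Now let $g\in\G_\tau^\Omega$ and write $\omega=\omega_M$.
By the choice of $z_b$, we have $\rad(s_b-z_b)=(x_b-\mu)_+$, so that
\begin{equation}\label{eq:rec}
x_{b+1}\le(x_b-\mu)_++\rad f_{b-1}.
\end{equation}
Moreover, $\rad f_{b-1}\le\omega+r_{b-1}\le\omega+\mu$.
If $x_b<\mu$, this gives $x_{b+1}\le\omega+\mu$.
If $x_{b-1}<\mu$, it gives first $x_b\le\omega+\mu$ and then $x_{b+1}\le2\omega+\mu$.
In the remaining case, $r_{b-1}=0$ and $x_{b+1}\le x_b+\omega-\mu$.
Altogether,
\begin{equation}\label{eq:growth}
x_b\le2\omega+\mu+(\omega-\mu)_+(b-b_0)\quad\text{for }b\ge b_0.
\end{equation}

\underline{Step 3: Decay of the backlog.}
Set $b_1=\lceil\tau/M\rceil+1$ and $\gamma=\mu-\rho$.
For $b\ge b_1$ we have $|g|<\rho$ on the support of $\chi_{b-1}$, and hence
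\begin{equation*}
\rad f_{b-1}\le(\rho-r_{b-1})_+\le\rho .
\end{equation*}
By~\eqref{eq:rec}, from $b_1$ on the sequence $x_b$ drops by at least $\gamma$ per step while it exceeds $\mu$, and it never exceeds $\mu$ again afterwards.
Thus, $x_b\le\mu$ for all $b\ge b_2=b_1+\lceil x_{b_1}/\gamma\rceil$.
For $b>b_2$ we have $r_{b-1}=\mu-x_{b-1}$, and~\eqref{eq:rec} becomes
\begin{equation*}
x_{b+1}\le(x_{b-1}-\gamma)_+ .
\end{equation*}
Consequently, $x_b=0$ for all $b\ge B=b_2+2\lceil\mu/\gamma\rceil$.
Since $b_1-b_0\le2\tau/M+3$, estimate~\eqref{eq:growth} shows that $t_1=BM+2$ satisfies the stated bounds.

\underline{Step 4: Settling.}
We have $g-w=\sum_b\chi_b(g-w_b)$, and the periodization of the term with index $b$ is $M(f_b-z_b)$.
The terms with $b\ge B$ vanish identically, and the others vanish on $[t_1,\infty)$.
Hence, on $[t_1,\infty)$ we have $w=g$ and
\begin{equation*}
U=M\sum\nolimits_{b<B}(f_b-z_b)=Ms_{B+1},
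\end{equation*}
where we used the recursion for $s_b$ and $z_B=0$.
This function is constant because $x_{B+1}=0$.

\underline{Step 5: Lipschitz bound.}
Let $\omega\le\mu$, so that $x_b\le3\mu$ by~\eqref{eq:growth}.
Up to an additive constant, $s_b-z_b$ is then a multiple of $s_b$ with factor in $[0,\frac23]$.
Therefore,
\begin{equation*}
\Lip s_{b+1}\le\tfrac23\Lip s_b+\Lip f_{b-1}.
\end{equation*}
Taylor's formula gives $\|g'\|_\infty\le2\|g\|_\infty+a/2$.
Thus, the Lipschitz constants of $f_b$, and then those of $s_b$, $z_b$ and $\chi_b(g-w_b)$, are bounded uniformly in $b$ in terms of $\|g\|_\infty$.
On $[bM,(b+1)M]$, the blocks up to $b-2$ contribute $M(s_b+z_{b-1})$ to $U$.
The blocks $b-1$ and $b$ contribute at most $4M+2$ translates of their terms $\chi_i(g-w_i)$, and later blocks contribute nothing.
This proves the last claim.
\end{proof}

We can now return to general $\alpha$.

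\begin{theorem}\label{thm:upper}
Let $\Omega\in(0,\infty]$ and $\epsilon>0$.
There is a causal encoder whose settling time on $\G_\tau^\Omega$ is at most $2\tau(\theta+\epsilon)+C$ for all $\tau>0$.
If $R<\lambda$, it can be chosen such that the settling time on $\G_\tau^\Omega$ is at most $C$ and the distance between folds has a positive lower bound that depends on $g$ and $\tau$ only through $\|g\|_\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:res}, we can choose $\eta$ small and $M$ large such that $(\omega_M-\mu)_+/(\mu-\rho)\le\theta+\epsilon$ and, if $R<\lambda$, also $\omega_M\le\mu$.
Now apply Lemmas~\ref{lem:backlog} and~\ref{lem:track}.
\end{proof}

In particular, for $R<\lambda$ inputs of bounded amplitude receive $O(\tau+1)$ folds, whereas Theorem~\ref{thm:lower} forces $c\tau^2$ folds for $R>\lambda$.
Combining the two theorems gives our main result.

\begin{corollary}\label{cor:main}
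Let $\alpha\Omega\notin2\pi\N$, and set
\begin{equation*}
a^\ast=\frac{\lambda}{\beta_\nu\,\alpha^2}\in(0,\infty].
\end{equation*}
If $a<a^\ast$, some causal encoder has settling time on $\G_\tau^\Omega$ bounded uniformly in $\tau$.
If $a>a^\ast$, no encoder does.
Moreover, if $S(\tau)$ denotes the worst-case settling time of an encoder on $\G_\tau^\Omega$, then
\begin{equation*}
\inf\ \limsup_{\tau\to\infty}\frac{S(\tau)}{2\tau}=\frac{(\beta_\nu\alpha^2a-\lambda)_+}{\lambda-\rho},
\end{equation*}
whether the infimum runs over causal encoders or over all encoders.\qed
\end{corollary}

\section{Reconstruction via Finite Differences}\label{sec:recovery}

For every encoder, the samples $y(k\T)$ with $\T<\pi/\Omega$ determine $g\in\G^\Omega$.
Indeed, the early samples are unfolded, and oversampled values on a half-line determine a function in $\PW_\Omega$, as exploited in~\cite{RO19}.
This argument says nothing about noise, and the target $w$ in Algorithm~\ref{alg:backlog} was not designed to carry information.
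We now show that it can be corrected near the sampling points, at the price of a bounded additional delay.

\begin{theorem}\label{thm:samples}
Let $R<\lambda$, $\rho<\lambda_0<\lambda$ and $\xi>0$, and let $\T/\alpha>0$ be irrational.
There is a causal encoder with settling time at most $C$ on $\G_\tau^\Omega$ such that, for every $g\in\G_\tau^\Omega$,
\begin{equation}\label{eq:samples}
|y(k\T)-g(k\T)+2\lambda_0n_k|\le\xi\quad\text{for all }k\in\Z,
\end{equation}
with integers $n_k$ that vanish for $k\T\le-\tau$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:backlog} with $2\eta\le\xi$, $\mu>\lambda_0$ and $\omega_M\le\mu$, and choose an integer $J\ge2\mu/\eta$.
Since $\T$ is irrational, there is $\zeta\in(0,\frac12)$ such that the intervals
\begin{equation*}
[k\T+j-\zeta,\,k\T+j+\zeta],\qquad k\in\Z,\ 0\le j\le J,
\end{equation*}
are pairwise disjoint.
Decreasing $\zeta$, we may also assume that $\lambda_0+a\zeta^2/2\le\mu$ and $\rho+\zeta(2\rho+a/2)<\lambda_0$.
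At time $k\T-\zeta$, let $n_k$ be a nearest integer to
\begin{equation*}
\bigl(g(k\T-\zeta)+\zeta g'(k\T-\zeta)\bigr)/(2\lambda_0),
\end{equation*}
with ties rounded down.
Taylor's formula gives $|g(k\T)-2\lambda_0n_k|\le\mu$.
It also gives $|g'(t)|\le2\rho+a/2$ for $|t|\ge\tau$, so that $n_k=0$ whenever $|k\T-\zeta|\ge\tau$.

With $v_k=\clip_\mu(g-2\lambda_0n_k)$, define
\begin{align*}
d(t)&=\sum\nolimits_{k}\bigl(1-|t-k\T|/\zeta\bigr)_+\bigl(v_k(t)-w(t)\bigr),\\
\tilde w&=w+d-\frac1J\sum\nolimits_{j=1}^Jd(\cdot-j).
\end{align*}
Then, $\tilde w$ is locally Lipschitz and depends causally on $g$, and $|d|\le2\mu$.
On the intervals with $j=0$, the function $\tilde w$ is a convex combination of $w$ and $v_k$, with $\tilde w(k\T)=g(k\T)-2\lambda_0n_k$.
Elsewhere, at most one translate of $d$ is nonzero, so that $|\tilde w-w|\le2\mu/J\le\eta$.
Hence, $|\tilde w|\le\lambda-2\eta$.

The function $d$ vanishes on $(-\infty,-\tau]$ and on $[t_1,\infty)$, with $t_1$ from Lemma~\ref{lem:backlog}.
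Replacing $w$ by $\tilde w$ in~\eqref{eq:U} gives
\begin{equation*}
\tilde U=U-\sum\nolimits_{j=0}^{J-1}(1-j/J)\,d(\cdot-j),
\end{equation*}
which is constant on $[t_1+J,\infty)$.
Applying Lemma~\ref{lem:track} to $\tilde w$ proves the claim.
\end{proof}

By~\eqref{eq:samples}, the finite difference method of~\cite{BKR21}, which was designed for instantaneous folds, becomes applicable.

\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{thm:samples}, let $a\T^2+8\xi<\lambda_0$.
From measurements $\tilde y_k$ with $|\tilde y_k-y(k\T)|\le\xi$, all samples $g(k\T)$ can be recovered with error at most $2\xi$.
\end{corollary}

\begin{proof}
Let $\Delta$ be the forward difference in $k$.
The second differences of $g(k\T)$ are bounded by $a\T^2$, so~\eqref{eq:samples} gives
\begin{equation*}
|\Delta^2\tilde y_k+2\lambda_0\Delta^2n_k|\le a\T^2+8\xi<\lambda_0 .
\end{equation*}
Rounding therefore yields $\Delta^2n_k$.
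Since $n_k=0$ for $k\T\le-\tau$, two summations yield $n_k$, and $\tilde y_k+2\lambda_0n_k$ is the desired estimate.
\end{proof}

For $\alpha\Omega<2\pi$ we have $R=0$.
By Bernstein's inequality, Corollary~\ref{cor:recovery} then covers inputs of any prescribed amplitude $A$, provided that $A\Omega^2\T^2+8\xi<\lambda_0$ and $\T/\alpha$ is irrational.
In contrast, the guarantee in~\cite[Lemma~4]{FKB22} for the encoder studied there assumes $\T\ge\alpha$ and $\T\Omega\|g\|_\infty\le\min\{h,2\lambda-h\}$, among other conditions, and so confines the amplitude to at most $\lambda/(\alpha\Omega)$.

\section{Examples}\label{sec:examples}

Table~\ref{tab:values} evaluates our thresholds by means of Lemma~\ref{lem:beta}.
The last column uses the parameters $\lambda=0.1$, $h=0.05$ and $\alpha=0.05$ from the experiments in~\cite{BJ25}.
For $0<h<\lambda$, the threshold for return exceeds~\eqref{eq:BJ} by a factor of at least $16\lambda/h>16$, and it stays positive for $h=0$.
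The bandwidth $\Omega=6.3$ used in~\cite{BJ25} gives $\alpha\Omega=0.315$.
In that regime, every finite curvature bound is compatible with a bounded settling time.

\begin{table}[t]
\caption{Sharp curvature thresholds for causal encoders}
\label{tab:values}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Property & Bandwidth & Threshold & Value\\
\hline
Separation & $\Omega=\infty$ & $2h/\alpha^2$ & $40$\\
Return & $\Omega=\infty$ & $32\lambda/\alpha^2$ & $1280$\\
Return & $2\pi<\alpha\Omega<6\pi$, $\alpha\Omega\ne4\pi$ & $4\pi^2\lambda/\alpha^2$ & $\approx1579$\\
Return & $\alpha\Omega<2\pi$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The gain has a price.
Our encoder stores a backlog, folds while the output is inside the range, and may fold much more often than $\Mod_\lambda^{h,\alpha}$.
Its residual need not be sparse, so we make no claim about recovery by orthogonal matching pursuit.
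Moreover, Lemma~\ref{lem:res} rests on compactness and gives no explicit block length.
We have not decided whether the settling time can be bounded at $a=a^\ast$, and for $\alpha\Omega\in2\pi\N$ the threshold need not be the value in Corollary~\ref{cor:main}.
The threshold for separation on bandlimited inputs, and the threshold for return with nonlinear folding functions, also remain open here.

\end{document}
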